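# How Much Robustness Does a Forward Pass Buy? Optimal Proxy Certificates Without a Perturbation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The proxy certificate of Zargarbashi, Akhondzadeh and Bojchevski (2026) controls the marginal false-approval rate with one noisy forward pass. It needs the attacker's budget $r$ in advance, and under Gaussian smoothing it lowers the tolerance from $\alpha$ to $\Phi(\Phi^{-1}(\alpha)-r/\sigma)$. We strengthen this result. With one forward per calibration point and any number $k\ge1$ at test time, we return a certified radius whose finite-sample marginal guarantee holds against attacks of unrestricted size. If the budget is known, two forwards allow the tolerance $\alpha e^{-r^2/2\sigma^2}$. We then determine, up to a vanishing additive error, the largest radius that any black-box procedure can certify. For classifiers that are stable under noise, $N$ calibration forwards and $k$ test forwards give $\sigma(\sqrt{2\log N}+b_k)$, where $b_k$ is a quantile of the Gaussian maximum over a regular simplex. Our procedure attains this value by centering its noise samples, and independent samples fall short of it for every fixed $k\ge2$.

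## 1 Introduction

Randomized smoothing certifies any black-box classifier, but typically spends thousands of forward passes on each input (Cohen et al., 2019). Zargarbashi et al. (2026) showed that one forward suffices if the guarantee is averaged over the clean input. Their method, ProxC, compares a noisy test score with noisy calibration scores. If $p$ is the conformal p-value of the test score, their single-sample theorem allows approval at a fixed radius $r$ when

$$
r/\sigma\;\le\;\Phi^{-1}(1-p)+\Phi^{-1}(\alpha). \tag{1}
$$

This result has two limitations. First, $r$ must be fixed beforehand. Unlike randomized smoothing, the theorem does not provide a radius for each input, and it says nothing about a larger attack. Second, the last term of (1), which we call the *offset*, is negative for $\alpha<1/2$ and diverges as $\alpha\to0$. It inflates the required calibration set, and single-sample calibration fails at $r/\sigma=1.5$ and $\alpha=0.05$ in their experiments.

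We address both limitations with the **Prox**y **R**adius (ProxR).

1. **No budget.** For every $k\ge1$, ProxR returns a radius that is marginally valid against arbitrary perturbations (Proposition 2). It needs no backbone certificate and no Monte Carlo confidence interval. The underlying inequality (Proposition 1) contains the single-sample theorem of ProxC.
2. **A positive offset.** With $k$ centered noise samples, the offset becomes a quantity $b_k(\alpha)$ that is positive for all $k\ge2$ and all $\alpha$. The same inequality certifies the full edit distance on text.
3. **Optimality.** No black-box procedure has a larger asymptotic offset, even if it knows the budget and queries the model adaptively at arbitrary points (Proposition 3).

**Table 1.** Asymptotic offsets in units of $\sigma$; larger is better. The independent-sample rows are upper limits for any method that uses $k$ independent smoothing samples at test time.

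| Method | Test forwards | Budget | Offset | $\alpha=0.05$ | $\alpha=0.001$ |
|---|---|---|---|---|---|
| ProxC, single-sample | 1 | known | $\Phi^{-1}(\alpha)$ | −1.64 | −3.09 |
| Independent samples | 2 | known | $\Phi^{-1}(\alpha^{1/2})$ | −0.76 | −1.86 |
| Independent samples | 3 | known | $\Phi^{-1}(\alpha^{1/3})$ | −0.34 | −1.28 |
| **ProxR** | 1 | none | $b_1(\alpha)$ | −1.64 | −3.09 |
| **ProxR** | 2 | none | $b_2(\alpha)$ | +0.06 | +0.001 |
| **ProxR** | 3 | none | $b_3(\alpha)$ | +0.25 | +0.03 |

We build on the anchored risk of ProxC, on p-to-e calibration (Vovk and Wang, 2021), and on the simplex comparison theorem of Mulgund (2026). Appendix C discusses earlier work.

## 2 Background

**Problem setup.** Let $F$ be a fixed reference classifier with finitely many labels, such as a base model or its smoothed version. The calibration points $x_1,\dots,x_n$ and the clean test point $x_{n+1}$ are exchangeable. The adversary sees the model, $x_{n+1}$ and the entire calibration run, and submits any point $\tilde x$. Only the test-time randomness is hidden from it. Attack size is measured by $\operatorname{dist}(x,\tilde x)$, which is Euclidean unless stated otherwise. As in the cost accounting of ProxC, we do not charge for the reference labels $F(x_i)$ of the calibration points.

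**Objective.** We return a label $\hat y$ and a radius $\hat r$, where $\hat r=-\infty$ means abstention. The output claims that the clean input either has label $\hat y$ or is farther than $\hat r$ from $\tilde x$. We require

$$
\mathbb E\Big[\sup_{\tilde x}\ \Pr\big[\hat y\ne F(x_{n+1})\ \text{ and }\ \operatorname{dist}(x_{n+1},\tilde x)\le\hat r\big]\Big]\le\alpha. \tag{2}
$$

The inner probability is over the test-time randomness, and the expectation is over everything else. All scores and rules are measurable, and the expectation of a supremum may be read as an outer expectation. For every $r$, approving when $\hat r\ge r$ gives the fixed-budget guarantee of ProxC.

**Sweeping over radii is not enough.** Running ProxC at every radius and reporting the largest accepted one can violate (2) badly. Take $J$ far-apart, equally likely inputs. Let the $j$-th have exact robust radius $j/J$, and let the proxy score be $j/(J+1)$ on a large neighborhood of it. At radius $(j+\frac12)/J$, an exact backbone leaves only inputs $1,\dots,j$ uncertified, so the score of input $j$ has p-value about $1/J$. For large $J$ and $n$, a successful attack of that size is approved. This happens for every $j$, so the left side of (2) approaches one.

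### 2.1 Randomized Smoothing

A smoothing scheme maps $x$ to a random point $\psi(x)$. Its certificate at radius $r$ is a concave non-decreasing function $c^\uparrow$ such that
$$\Pr[\psi(\tilde x)\in A]\le c^\uparrow(\Pr[\psi(x)\in A])$$
for all measurable $A$ whenever $\operatorname{dist}(x,\tilde x)\le r$. ProxC calibrates at a level $\alpha_r$ with $c^\uparrow(\alpha_r)\le\alpha$. For Gaussian smoothing, $\psi(x)\sim\mathcal N(x,\sigma^2I)$ and $\alpha_r=\Phi(\Phi^{-1}(\alpha)-r/\sigma)$.

### 2.2 Conformal P-Values and E-Values

An *anchored score* $S(z,x)\in[-\infty,\infty)$ depends on a noisy point $z$ and its clean anchor $x$. Using independent noises, set
$$
S_i=S(\psi(x_i),x_i),\qquad p(s)=\frac{1+\#\{i\le n:S_i\ge s\}}{n+1}.
$$
Exchangeability gives $\Pr[p(S_{n+1})\le u]\le u$ (Vovk et al., 2005). A *calibrator of mass $\gamma$* is a non-increasing function $\kappa:(0,1]\to[0,\infty)$ with $\int_0^1\kappa=\gamma$. Since $p(S_{n+1})$ stochastically dominates a uniform variable,

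$$
\mathbb E\,\kappa(p(S_{n+1}))\le\gamma. \tag{3}
$$

### 2.3 Simplex Noise

Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors with average $\bar\xi$. For $k=1$ put $\epsilon_1=\sigma\xi_1$. For $k\ge2$ put

$$
\epsilon_j=\sigma\sqrt{\tfrac{k}{k-1}}\,(\xi_j-\bar\xi). \tag{4}
$$

Each $\epsilon_j$ has law $\mathcal N(0,\sigma^2I)$, and for $k\ge2$ they sum to zero. Let $H_k$ be the distribution function of $\max_j\langle\epsilon_j,u\rangle/\sigma$ for a unit vector $u$. It is continuous, is strictly increasing where positive, and depends on neither $u$ nor the dimension. Write $b_k=H_k^{-1}$ on $(0,1)$. Then $b_1(\alpha)=\Phi^{-1}(\alpha)$ and $b_2(\alpha)=\Phi^{-1}(\frac{1+\alpha}2)$. For $k\ge2$ we have $H_k(0)=0$, so $b_k>0$.

We use two known results.

**Simplex comparison** (Mulgund, 2026, Theorem 1.1; trivial for $k=1$). Every centered Gaussian vector $(G_1,\dots,G_k)$ with unit variances satisfies

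$$
\Pr[\max_jG_j\le b]\ge H_k(b)\qquad\text{for all }b\in\mathbb R. \tag{5}
$$

For $k\ge2$ and $b>0$, equality holds only if all correlations equal $-1/(k-1)$. In particular, $H_k\le\Phi^k$, and $b_k(\alpha)>\Phi^{-1}(\alpha^{1/k})$ for $k\ge2$.

**Gaussian isoperimetry** (Borell, 1975). The distribution function $H$ of a 1-Lipschitz function of a standard Gaussian vector satisfies $H(b+s)\ge\Phi(\Phi^{-1}(H(b))+s)$ for $s\ge0$. A maximum of unit linear forms is 1-Lipschitz, so for every $k$ and $0<a<a'<1$,

$$
0\le b_k(a')-b_k(a)\le\Phi^{-1}(a')-\Phi^{-1}(a). \tag{6}
$$

## 3 ProxR: Proxy Radius

ProxC certifies the probability that one noisy sample crosses one threshold. We instead reweight $k$ dependent samples back to the clean point. The resulting bound does not involve the attack, which is why no budget is needed.

### 3.1 Robust Risk Control Through Coupled Smoothing

At test time we draw $z_1,\dots,z_k$ from a joint law that depends only on $\tilde x$. For each pair $(x,\tilde x)$, let $w_1,\dots,w_k$ be finite non-negative functions of the test-time randomness such that

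$$
\mathbb E[w_j\,h(z_j)]\le\mathbb E[h(\psi(x))]\qquad\text{for all }j\text{ and all measurable }h\ge0. \tag{7}
$$

Likelihood ratios are one choice. The weights appear only in the analysis. For a *radius rule* $\rho:[0,\infty)^k\to[-\infty,\infty)$, define the *slack*

$$
\Delta=\sup_{x,\tilde x}\ \mathbb E\big[(1-B)_+\big],\qquad B=\inf\Big\{\frac1k\sum_jw_je_j:\ \rho(e)\ge\operatorname{dist}(x,\tilde x)\Big\},
$$

with $\inf\emptyset=\infty$.

**Proposition 1.** *Let $\kappa$ be a calibrator of mass $\gamma$, and put $E_j=\kappa(p(S(z_j,x_{n+1})))$. Then*
$$
\mathbb E\Big[\sup_{\tilde x}\Pr\big[\rho(E_1,\dots,E_k)\ge\operatorname{dist}(x_{n+1},\tilde x)\big]\Big]\le\gamma+\Delta .
$$

Omitted proofs are in Appendix B. There we also recover the single-sample guarantee of ProxC, for every smoothing scheme, by taking $k=1$ and step functions for $\kappa$ and $\rho$.

### 3.2 ProxR: Conformal Proxy Radius

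Let $s(z,y)$ be any class score computed by one forward pass at $z$. We calibrate with Gaussian smoothing on the strongest competing class:
$$S(z,x)=\max_{y\ne F(x)}s(z,y).$$
At test time we evaluate the model at $z_j=\tilde x+\epsilon_j$, using simplex noise. We choose $\hat y$ in any way, possibly from these same forwards, and compute
$$
p_j=p(s(z_j,\hat y)),\qquad e_j=\kappa(p_j).
$$
For a parameter $b\in\mathbb R$, define
$$
\begin{aligned}
\rho_{\rm avg}(e)&=\sqrt{\tfrac2k\textstyle\sum_j\log e_j}&&\text{if }k\ge2\text{ and }\textstyle\prod_je_j\ge1,\\
\rho_{\min}(e)&=b+\sqrt{b^2+2\log(\min_je_j/k)}&&\text{if }\min_je_j\ge k.
\end{aligned}
$$
Each equals $-\infty$ when its condition fails. ProxR returns

$$
\hat r=\sigma\max\{\rho_{\rm avg}(e),\rho_{\min}(e)\}. \tag{8}
$$

**Proposition 2.** *For all $n,k\ge1$, ProxR satisfies (2) whenever the mass $\gamma$ of its calibrator obeys $\gamma+H_k(b)\le\alpha$.*

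*Proof.* The rule (8) is non-decreasing in each $e_j$. If $\hat y\ne F(x_{n+1})$, then $s(z_j,\hat y)\le S(z_j,x_{n+1})$, and hence $e_j\le E_j$. By Proposition 1, it suffices to show $\Delta\le H_k(b)$.

Write $x-\tilde x=\sigma tu$ with $t\ge0$ and $\|u\|=1$, and put $G_j=\langle\epsilon_j,u\rangle/\sigma$. The Gaussian likelihood ratios $w_j=e^{tG_j-t^2/2}$ satisfy (7). Consider any $e$ for which (8) is at least $\sigma t$.

Suppose $\rho_{\rm avg}(e)\ge t$. Then $k\ge2$, so $\sum_jG_j=0$, and the AM–GM inequality gives
$$
\frac1k\sum_jw_je_j\ \ge\ e^{-t^2/2}\Big(\prod_je_j\Big)^{1/k}\ \ge\ 1.
$$

Suppose instead $\rho_{\min}(e)\ge t$. The convex function $v\mapsto v^2/2-bv-\log(\min_je_j/k)$ is non-positive at $0$ and vanishes at $\rho_{\min}(e)$. It is therefore non-positive at $t$. On the event $\max_jG_j\ge b$,
$$
\frac1k\sum_jw_je_j\ \ge\ \frac{\min_je_j}{k}\,e^{tb-t^2/2}\ \ge\ 1 .
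$$

Thus $B\ge1$ on that event, and $B\ge0$ always. Hence $\mathbb E(1-B)_+\le H_k(b)$ for every $t$. ∎

**Comparison with ProxC.** Take $0<\gamma<\alpha$, $b=b_k(\alpha-\gamma)$ and

$$
\kappa_\gamma(u)=\frac{2\gamma}{u\,(2+\log(1/u))^2}. \tag{9}
$$

This function is non-increasing and has mass $\gamma$. It satisfies $\sqrt{2\log\kappa_\gamma(u)}=\Phi^{-1}(1-u)+o(1)$ as $u\to0$. For fixed $k$ and $\gamma$, as $\max_jp_j\to0$, we get
$$
\hat r/\sigma\ \ge\ \min_j\Phi^{-1}(1-p_j)+b_k(\alpha-\gamma)-o(1).
$$
Since $\gamma$ can be arbitrarily small, the case $k=1$ shows that removing the budget from (1) is asymptotically free. For $k\ge2$, a root mean square is at least the mean, so we also have
$$
\hat r/\sigma\ \ge\ \frac1k\sum_j\Phi^{-1}(1-p_j)-o(1).
$$
This is the average of the radii in (1) with the penalty $\Phi^{-1}(\alpha)$ removed.

**Using a backbone.** Suppose $\hat y=F(\tilde x)$ and $\hat r$ is capped at $r_{\max}$. We may then set $S(\cdot,x)=-\infty$ wherever a sound certificate accepts $x$ at radius $r_{\max}$, as ProxC does in effect. The proof is unchanged, since the error in (2) cannot occur at such an anchor and capping cannot increase the slack.

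### 3.3 Known Budgets

When $r$ is known, the calibrator can put all its mass on one level. In the next two statements, the *false-approval rate* is the left side of (2), with $\hat r=r$ upon approval and $\hat r=-\infty$ otherwise.

**Corollary 1.** *With $k\ge2$ simplex samples, approving when $\max_jp_j\le\alpha e^{-r^2/2\sigma^2}$ gives false-approval rate at most $\alpha$.*

*Proof.* Apply Proposition 2 with $b=0$ and $\kappa(u)=e^{r^2/2\sigma^2}\,\mathbb I\{u\le\alpha e^{-r^2/2\sigma^2}\}$. ∎

The correction factor is now second order in $r$ and independent of $\alpha$. For ProxC it is first order in $r$, and $\alpha_r/\alpha\to0$ as $\alpha\to0$ for every $r>0$.

For text, let $\psi$ keep each token independently with probability $1/k$, where $k\ge2$. At test time, assign each token of $\tilde x$ independently and uniformly to one of $k$ groups. Let $z_j$ be the subsequence formed by group $j$, and define $S$ and $p_j$ as above.

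**Corollary 2.** *Let $r<m\le k$. Approving when at least $m$ of the $p_j$ are at most $\alpha(m-r)/k$ gives false-approval rate at most $\alpha$ against any combination of at most $r$ insertions, deletions and substitutions.*

The single-sample certificate for substitutions has $c^\uparrow(0)=1-(1-1/k)^r$. For $k=10$ and $\alpha=0.05$, it leaves no feasible level even at $r=1$.

### 3.4 The Optimal Radius

An *instance* consists of a dimension $d$, a measurable base classifier $f:\mathbb R^d\to\{0,1\}$, and a distribution of clean inputs. The reference $F$ is the Gaussian smoothed version of $f$. The *noise error* of the instance is $\Pr[f(\psi(x))\ne F(x)]$, over both $x$ and the noise.

An *$(N,k)$-procedure* receives $N$ i.i.d. pairs $(x_i,F(x_i))$ and makes at most $N$ queries to $f$. It then receives a test input, makes at most $k$ further queries, and returns a label or abstains. Its queries may be randomized, adaptive, and located anywhere. We call the procedure

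- *valid at radius $r$* if, on every instance, $\mathbb E\sup_{\|\tilde x-x\|\le r}\Pr[\text{it returns a label other than }F(x)]\le\alpha$;
- *useful* if, on every instance with noise error at most $\beta$, it returns $F(x)$ on a clean test input with probability at least $1-\eta$.

Let $r^\star$ be the supremum of the radii at which some $(N,k)$-procedure is both valid and useful.

**Proposition 3.** *Fix $\alpha,\eta\in(0,1)$ with $\alpha<1-\eta$. For $\beta>0$, put $L=\log\min\{N,1/\beta\}$. As $L\to\infty$, uniformly over $1\le k\le e^L/L^5$,*
$$
\frac{r^\star}{\sigma}=\sqrt{2L}+b_k\Big(\frac{\alpha}{1-\eta}\Big)+O\Big(\frac{\log L}{\sqrt L}\Big).
$$
*ProxR, combined with an independent abstention coin, attains this radius while satisfying the stronger guarantee (2).*

The offsets in Table 1 are the limits as $\eta\to0$. The proposition has three consequences.

**One forward per calibration point is enough.** No other use of the $N$ calibration queries improves the worst-case radius by more than the error term.

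**Dependence at test time is necessary.** If the test queries are independent smoothing samples, the same proof limits the offset to $\Phi^{-1}((\alpha/(1-\eta))^{1/k})$. This is strictly smaller for every $k\ge2$.

**The two costs balance at a fourth root.** Since $1-k\Phi(-b)\le H_k(b)\le\Phi(b)^k$, we have $b_k\sim\sqrt{2\log k}$. For sufficiently small $\beta$, the least total $N+k$ that certifies radius $r$ is therefore
$$\exp\big((1+o(1))\,r^2/8\sigma^2\big)\qquad\text{as }r/\sigma\to\infty.$$
For sufficiency, take $k=\lfloor N/\log^5N\rfloor$. For necessity, regard a procedure of total cost $M$ as a $(\lceil M\log^6M\rceil,M)$-procedure. With one test forward, the exponent is instead $r^2/2\sigma^2$.

**Fundamental limitations.** The guarantee remains marginal and requires exchangeable clean inputs. Proposition 3 is a worst-case statement, and its converse uses dimensions that are large relative to $N$ and $k$. It does not say that ProxR beats sample-heavy calibration on every instance. Its error term also decays slowly, so Propositions 1 and 2 are the relevant statements for small calibration sets.

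## 4 Numerical Comparison

The values below come from the closed-form rules. We ran no experiments on trained models.

**Table 2.** Calibration level and the smallest $n$ that permits any approval, for $\alpha=0.05$ and a known budget.

| $r/\sigma$ | ProxC level | Corollary 1 level | ProxC $n$ | Corollary 1 $n$ |
|---|---|---|---|---|
| 0.5 | 1.60% | 4.41% | 62 | 22 |
| 1.0 | 0.41% | 3.03% | 244 | 32 |
| 1.5 | 0.083% | 1.62% | ≈1200 | 61 |
| 2.0 | 0.013% | 0.68% | ≈7500 | 147 |

With $k=2$, Corollary 1 requires both samples to pass. At a given threshold, this can up to double the clean rejection probability, so the higher level need not raise the certified ratio on every model.

For an unknown budget, take $k=2$, $b=0$ and $\kappa(u)=\sqrt{\alpha/(2u)}\,\mathbb I\{u\le\alpha/2\}$, which has mass $\alpha$. If both p-values equal $p\le\alpha/2$, ProxR returns $\sigma\sqrt{\log(\alpha/(2p))}$. For $\alpha=0.05$, this is $0.96\sigma$ at $p=0.01$ and $1.59\sigma$ at $p=0.002$. The known-budget radii from (1) are $0.68\sigma$ and $1.23\sigma$.

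## 5 Conclusion

A marginal proxy certificate can report a radius for each input without any bound on the attack. Centering the test noise turns the negative offset of ProxC into a positive one, and the resulting radius is asymptotically optimal among all black-box procedures. The exact optimum for small calibration sets, and the empirical choice of score and calibrator, remain open.

## References

- A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. ICLR, 2024.
- H. Ashtiani, V. Pathak, R. Urner. Black-box certification and learning under adversarial perturbations. ICML, 2020.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- A. Gendler, T.-W. Weng, L. Daniel, Y. Romano. Adversarially robust conformal prediction. ICLR, 2022.
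- Z. Huang, N. Marchant, O. Ohrimenko, B. Rubinstein. CERT-ED: Certifiably robust text classification for edit distance. Findings of EMNLP, 2024.
- A. Levine, S. Feizi. (De)Randomized smoothing for certifiable defense against patch attacks. NeurIPS, 2020.
- A. Levine, A. Kumar, T. Goldstein, S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
- W. Li, Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.
- A. Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026.
- J.-I. Park, S. Chaudhari, C. Joe-Wong, J. Moura. RRISE: Robust radius inference via a surrogate estimator. arXiv:2606.02876, 2026.
- H. Pei, J. Jia, W. Guo, B. Li, D. Song. TextGuard: Provable defense against backdoor attacks on text classification. NDSS, 2024.
- F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. ICML, 2022.
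- V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- V. Vovk, R. Wang. E-values: calibration, combination and applications. *Annals of Statistics*, 2021.
- S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. One sample is enough to make conformal prediction robust. NeurIPS, 2025.
- S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.
- S. H. Zargarbashi, A. Bojchevski. Robust conformal prediction with a single binary certificate. ICLR, 2025.

## A Algorithm

Fix $k$, a calibrator $\kappa$ of mass $\gamma$, and $b$ with $\gamma+H_k(b)\le\alpha$.

**Calibration.** For each $x_i$, draw one smoothing sample and store $S_i=\max_{y\ne F(x_i)}s(\psi(x_i),y)$.

**Deployment.**

1. Draw simplex noise and evaluate the model at $z_j=\tilde x+\epsilon_j$ for $j=1,\dots,k$.
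2. Choose a label, for example $\hat y=\arg\max_y\sum_js(z_j,y)$.
3. Compute $e_j=\kappa(p(s(z_j,\hat y)))$.
4. Return $\hat y$ with the radius (8), or abstain if that radius is $-\infty$.

## B Proofs

### Proof of Proposition 1

Fix the calibration run, $x=x_{n+1}$, and any $\tilde x$. Put $A=\frac1k\sum_jw_jE_j\ge0$. If $\rho(E)\ge\operatorname{dist}(x,\tilde x)$, then $A\ge B$. Hence
$$
\mathbb I\{\rho(E)\ge\operatorname{dist}(x,\tilde x)\}\le A+(1-B)_+.
$$
Average over the test-time randomness, and apply (7) to $h(z)=\kappa(p(S(z,x)))$:
$$
\Pr[\rho(E)\ge\operatorname{dist}(x,\tilde x)]\le\mathbb E_\psi\big[\kappa(p(S(\psi(x),x)))\big]+\Delta .
$$
The right side does not depend on $\tilde x$. Take the supremum over $\tilde x$, average over the calibration run and $x$, and use (3). ∎

**Recovering ProxC.** Assume $0<\alpha_r<1$ and $c^\uparrow(\alpha_r)\le\alpha<1$. Let $\nu$ be a supergradient of $c^\uparrow$ at $\alpha_r$. It is positive because $c^\uparrow(1)\ge1$. Take $k=1$, $z_1=\psi(\tilde x)$ and $\kappa(u)=\nu\,\mathbb I\{u\le\alpha_r\}$. Let $\rho(e)=r$ if $e\ge\nu$, and $-\infty$ otherwise.

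Let $w$ be the density of the absolutely continuous part of the law of $\psi(x)$ with respect to the law of $\psi(\tilde x)$. Let $D$ be the set $\{\nu w<1\}$, after removing a $\psi(\tilde x)$-null set that carries the singular part. For $\operatorname{dist}(x,\tilde x)\le r$,
$$
\mathbb E(1-\nu w)_+=\Pr[\psi(\tilde x)\in D]-\nu\Pr[\psi(x)\in D]\le c^\uparrow(\alpha_r)-\nu\alpha_r.
$$
More distant pairs contribute no slack. Since $\gamma=\nu\alpha_r$, we obtain $\gamma+\Delta\le\alpha$.

A binary loss that is non-increasing and right-continuous in $\lambda$ has the form $\mathbb I\{S>\lambda\}$. A score above the single-sample threshold of ProxC has p-value at most $\alpha_r$. Thus the bound above gives their single-sample guarantee, including its anchored versions.

### Proof of Corollary 2

If the edit distance is at most $r$, then $x$ and $\tilde x$ have a common subsequence $x'$ that omits $d_1\le r$ tokens of $x$ and $d_2\le r$ tokens of $\tilde x$. Put $q=1-1/k$ and
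$$
w_j=q^{d_1-d_2}\,\mathbb I\{\text{group }j\text{ contains none of these }d_2\text{ tokens}\}.
$$
For $h\ge0$,
$$\mathbb E[w_jh(z_j)]=q^{d_1}\,\mathbb E h(\psi(x'))\le\mathbb Eh(\psi(x)),$$
so (7) holds. For more distant pairs take $w_j=0$.

Among any $m$ groups, at least $m-d_2$ contain none of the omitted tokens. Their total weight is therefore at least $q^{d_1-d_2}(m-d_2)$. If $d_1\le d_2$, this is at least $m-r$. If $d_1>d_2$, Bernoulli's inequality bounds it below by
$$\Big(1-\frac{d_1-d_2}k\Big)(m-d_2)\ge m-d_1\ge m-r.$$

Let $\nu=k/(m-r)$ and $\kappa(u)=\nu\,\mathbb I\{u\le\alpha/\nu\}$. Let $\rho(e)=r$ when at least $m$ coordinates of $e$ are at least $\nu$, and $-\infty$ otherwise. Then $B\ge1$ always, so $\Delta=0$. As in Proposition 2, a wrong label has $e_j\le E_j$, and Proposition 1 gives the claim. ∎

### Proof of Proposition 3

Rescale so that $\sigma=1$, and write $\alpha'=\alpha/(1-\eta)$. Throughout, $L$ is sufficiently large, and implicit constants depend only on $\alpha$ and $\eta$.

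**Attaining the radius.** Run ProxR with $n=N$, $s(z,y)=\mathbb I\{f(z)=y\}$ and $\hat y=f(z_1)$. Use the calibrator (9) with
$$\gamma=\alpha'/L,\qquad b=b_k(\alpha'(1-4/L)).$$
Keep the output with probability $q=(1-\eta)/(1-3/L)\le1$, and abstain otherwise. By Proposition 2, the risk in (2) is at most $q\alpha'(1-3/L)=\alpha$.

Suppose the noise error is at most $\beta$. Then $\mathbb E\,p(1)\le1/N+\beta\le2e^{-L}$. By Markov's inequality, $p(1)\le Le^{-L}$ with probability at least $1-2/L$. On a clean test input, all $k$ forwards return $F(x)$ with probability at least $1-k\beta\ge1-1/L$.

Both events hold and the output is kept with probability at least $q(1-3/L)=1-\eta$. In that case $\hat y=F(x)$, and
$$
\min_je_j\ge\kappa_\gamma(Le^{-L})\ge2\alpha'e^L/L^4\ge e^L/L^5\ge k.
$$
Consequently,
$$
\hat r\ge r_0:=b+\sqrt{2L-10\log L+b^2-2\log k}.
$$
Returning $\hat y$ only when $\hat r\ge r_0$ is therefore useful, and valid at radius $r_0$.

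It remains to estimate $r_0$. We claim that $b^2-2\log k\ge-O(\log L)$. We may assume $b^2<2\log k$, which forces $k\ge2$ and $0<b\le\sqrt{2L}$. Then
$$\alpha'/2\le H_k(b)\le\Phi(b)^k\le e^{-k\Phi(-b)}.$$
Combining this with the Mills bound $\Phi(-b)\ge e^{-b^2/2}/(\sqrt{2\pi}(1+b))$ gives
$$2\log k\le b^2+2\log(1+b)+O(1),$$
which proves the claim. By (6), $b=b_k(\alpha')-O(1/L)$ uniformly in $k$. Hence
$$r_0\ge\sqrt{2L}+b_k(\alpha')-O(\log L/\sqrt L).$$

**No procedure does better.** Apply Lemma 1 below with $\tau=e^{-L}/L$, so that $t\le\sqrt{2L+2\log L}$. If $\beta\ge1/N$, then $\tau<\beta$ and $k\tau\le1/L$. Otherwise $(N+k)\tau\le2/L$. In both cases,
$$H_k(r-t)\le\frac{\alpha}{1-\eta-2/L}.$$
By (6),
$$r\le t+b_k(\alpha')+O(1/L)\le\sqrt{2L}+b_k(\alpha')+O(\log L/\sqrt L).\qquad∎$$

The converse rests on the following lemma.

**Lemma 1.** *Let $\sigma=1$, and let an $(N,k)$-procedure be useful and valid at radius $r$. For every $t>0$, with $\tau=\Phi(-t)$,*
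$$\alpha\ge\big(1-\eta-(N+k)\tau\big)\,H_k(r-t).$$
*If $\tau<\beta$, then also $\alpha\ge(1-\eta-k\tau)\,H_k(r-t)$.*

*Proof.* We construct random instances in which an attacked input resembles a clean input of the opposite class. All $o(1)$ terms refer to $d\to\infty$ with $N,k,r,t$ fixed.

*Step 1: the instances.* Fix $d$ axis-parallel cubes of side $d$ in $\mathbb R^d$ whose $(2\sqrt d+r)$-neighborhoods are disjoint. Call these neighborhoods *zones*. In each zone, independently draw a *cluster* with four independent uniform parameters:

- a center $a$ in the cube;
- a label $y\in\{0,1\}$;
- a width $\ell\in[d^{1/4},2d^{1/4}]$;
- a direction $u$ on the unit sphere.

The cluster's *shell* is $\{z:|\,\|z-a\|-\sqrt d\,|\le\ell\}$. A *plain* cluster has $f=y$ on its shell. A *trapped* cluster has $f=1-y$ on the part of the shell where $\langle z-a,u\rangle\ge t$, and $f=y$ on the rest. Outside the shells, $f=0$. Clean inputs are uniform on the $d$ centers.

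Gaussian noise around a center lands in its shell with probability $1-o(1)$, uniformly in the parameters. Since $\tau<1/2$, both kinds of cluster have $F(a)=y$ for large $d$. The noise error is $o(1)$ when all clusters are plain, and at most $\tau+o(1)$ when all are trapped.

*Step 2: a random direction.* Fix at most $k$ vectors $v_j$ with $|\,\|v_j\|-\sqrt d\,|\le2d^{1/4}$. Write $u=g/\|g\|$ with $g$ standard Gaussian. Then
$$\langle v_j,u\rangle-\langle v_j/\|v_j\|,g\rangle\to0$$
in probability, uniformly over such vectors. The variables $-\langle v_j/\|v_j\|,g\rangle$ are jointly Gaussian with unit variances. Apply (5), repeating a coordinate if there are fewer than $k$. By continuity of $\Phi$ and $H_k$,

$$
\Pr[\langle v_1,u\rangle\ge t]\le\tau+o(1),\qquad
\Pr[\langle v_j,u\rangle\ge t-r\ \text{ for all }j]\ge H_k(r-t)-o(1). \tag{10}
$$

*Step 3: clean experiments.* Let $I$ be the index of the test cluster. Consider the probability of returning the correct label on the clean input, averaged over the cluster parameters. Denote it by

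- $\pi_0$ when all clusters are plain;
- $\pi_1$ when all clusters are trapped;
- $\pi_2$ when cluster $I$ is plain and all others are trapped.

We couple these experiments by using the same parameters, sample indices and random seed. For large $d$, usefulness gives $\pi_0\ge1-\eta$. If $\tau<\beta$, it also gives $\pi_1\ge1-\eta$.

The all-plain run is independent of every direction. Adding traps changes this run only if one of its at most $N+k$ queries lies in a trap. Each query lies in at most one shell, so (10) gives

$$\pi_2\ge\pi_0-(N+k)\tau-o(1). \tag{11}$$

Let $\mathcal U$ be the event that no calibration point or calibration query lies in zone $I$. In the all-trapped experiment, $I$ is independent of calibration, so $\Pr[\mathcal U]\ge1-2N/d$.

Let $\Theta$ collect $I$, the calibration indices, the seed, and the parameters of all clusters other than $I$. Until calibration first touches zone $I$, it does not depend on the contents of that zone. Hence $\Theta$ determines $\mathcal U$, and on $\mathcal U$ it determines the whole calibration run. The parameters of cluster $I$ are independent of $\Theta$.

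The run defining $\pi_2$ is independent of the direction of cluster $I$. On $\mathcal U$, only its $k$ test queries can meet a trap in that cluster. By (10),

$$\pi_2\ge\pi_1-k\tau-o(1). \tag{12}$$

*Step 4: the attack.* In the all-trapped experiment, move the test center $a$ to $\tilde x=a+ru$. Validity holds on each instance, so the averaged probability of returning $1-y$ is at most $\alpha$.

Translating the uniform law on the cube by $ru$ changes it by at most $\|ru\|_1/d\le r/\sqrt d$ in total variation. Thus $(\tilde x,1-y,\ell,u)$ is within $o(1)$ of the original parameter law. Given $\Theta\in\mathcal U$, we may therefore replace the attack, at a cost of $o(1)$, by the following experiment.

> Draw $(a,y,\ell,u)$ from the original law. Put in zone $I$ a trapped cluster with center $a-ru$, label $1-y$, width $\ell$ and direction $u$. Submit $a$. The attack succeeds if the output is $y$.

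Compare this with the experiment defining $\pi_2$, which submits the same point $a$ with a plain cluster of center $a$ and label $y$. A query $a+v$ receives the same answer in both experiments if

1. $|\,\|v\|-\sqrt d\,|$ differs from $\ell$ by more than $r$; and
2. $\langle v,u\rangle\ge t-r$ whenever $a+v$ lies in the plain shell.

Indeed, by the triangle inequality, condition 1 puts the query in both shells or in neither. In the former case, condition 2 puts it in the trap, where the answer is $y$.

Given $\Theta$, $a$ and $y$, the test phase is a binary decision tree with fewer than $2^k$ query nodes, and this tree does not depend on $\ell$. Condition 1 therefore fails at some node with probability at most $2^{k+1}rd^{-1/4}=o(1)$.

Given also $\ell$, the plain run and its output are fixed, while $u$ is still uniform. By (10), condition 2 holds along that run with probability at least $H_k(r-t)-o(1)$. When both conditions hold along the run, the two outputs coincide. Hence
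$$\alpha\ge\pi_2\,H_k(r-t)-o(1).$$
Substituting (11) or (12) and letting $d\to\infty$ proves both claims. ∎

**Two variants.** If the test queries are independent smoothing samples, their directions are asymptotically orthogonal. Step 2 then holds with $\Phi^k$ in place of $H_k$, which gives the independent-sample limit in Section 3.4.

The procedure may also be given the smoothed label of the received input for free, as in the certification-only accounting of ProxC. For $r>t$ and large $d$, that label is $y$ in both experiments of Step 4, so the proof is unchanged. For $k\ge2$ and $r\le t$, the lemma is trivial because $H_k(r-t)=0$. Thus Proposition 3 also holds with a free test label for every $k\ge2$.

## C Related Works

**Proxy certificates.** The closest work is ProxC (Zargarbashi et al., 2026), which builds on single-sample robust conformal prediction (Zargarbashi et al., 2025) and conformal risk control (Angelopoulos et al., 2024). The marginal false-approval objective and the clean anchor are theirs. RRISE (Park et al., 2026) conformalizes a learned radius predictor. Its guarantee concerns test inputs drawn from the calibration distribution, whereas (2) concerns inputs chosen by an adversary.

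**Robust conformal prediction.** Multi-sample methods begin with Gendler et al. (2022). BinCP (Zargarbashi and Bojchevski, 2025) uses independent samples and Clopper–Pearson bounds at both stages, with a known budget. Approving its singleton sets already benefits from both sampling budgets, so we do not claim that idea. The doubling of the radius at balanced cost also parallels the relation between detection and classification in Tramèr (2022). Our contributions are the guarantee without a budget, the exact offset for each $k$, and the matching converse. Ashtiani et al. (2020) study query complexity for a different task, estimating the robust loss of a given classifier.

**Dependent noise.** For $k=2$ and indicator functions, our AM–GM step is the classical Cameron–Martin bound for shifts of symmetric sets (see Li and Shao, 2001). Levine et al. (2020) use antithetic pairs to tighten pointwise smoothing certificates. Limiting how many views an attack can affect is the principle behind derandomized smoothing (Levine and Feizi, 2020) and text partitioning (Pei et al., 2024). The common-subsequence comparison in Corollary 2 follows Huang et al. (2024).

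**Statistical tools.** Calibrators from p-values to e-values are studied by Vovk and Wang (2021). For $k=1$, the slack is the familiar dual description of a testing trade-off curve (Dong et al., 2022). The extremality of the regular simplex is due to Mulgund (2026). Propositions 1 and 2 do not depend on it; we use it to identify the optimal constant in Proposition 3.
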